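\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pin}{p_{in}}
\newcommand{\pout}{p_{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Heat-bath nucleation of many small communities below the Kesten--Stigum threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We locate an easy phase of the Potts heat bath for community detection in noisy networks with very many communities. Take $N$ nodes in communities of size $\ell$, with edge densities $\pin=\ell^{-b}$ and $\pout=N^{-a}$, where $\ell\to\infty$, $\ell=N^{o(1)}$ and $0<a\le 1/2$. Give the Potts model $q\ge N^{1+\eta}$ spin states, for a fixed $\eta>0$, and a sufficiently weak penalty for missing edges. We prove that the single-spin heat bath at constant temperature $T$, started from singletons, exactly recovers all but a vanishing fraction of the communities whenever $T\log q$ is a non-integer constant between $1/a$ and $1/b$. The recovery time is an explicit power of $q$. This window is nonempty precisely when $b<a$. That is the conjectured threshold for polynomial-time algorithms, and it lies a power of $N$ below the Kesten--Stigum threshold. For communities of polynomial size, with $q$ a large power of $N$, we prove recovery in a smaller region that is still below the Kesten--Stigum threshold. Above the window, if $b<1$ and $\ell$ exceeds every power of $\log N$, the planted partition outweighs the disordered phase, yet a heat bath equilibrated within that phase remains there for a superpolynomial time.
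\end{abstract}

\maketitle

\section{Introduction}

A common way to find communities in a network is to place a Potts spin on each node and let the spins relax \cite{RB,RN}. Hu, Ronhovde, and Nussinov \cite{HRN} ran a constant-temperature heat bath on noisy networks with many planted communities and observed easy, hard, and unsolvable phases. For decoupled cliques they estimated a disordering temperature proportional to $1/\log q$, and they argued that a larger number $q$ of spin states acts like a higher temperature $T$. With noise present, their phase boundaries were numerical. Two questions remain. Where is the easy phase? Can the heat bath tolerate as much noise as the best efficient algorithm?

The second question now has a benchmark. For a fixed number of communities, efficient recovery is believed to stop at the Kesten--Stigum (KS) threshold \cite{DKMZ}. Chin, Mossel, Sohn, and Wein \cite{CMSW} showed that this threshold can be crossed when there are many more than $\sqrt N$ communities. For communities of size $\ell$, the replacement they proposed is
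\begin{equation}
 \pin\approx \pout^{\,\log\ell/\log N},
 \label{eq:threshold}
\end{equation}
which is the log-density criterion of Ref.\ \cite{BCCFV}. Carpentier, Giraud, and Verzelen proved that low-degree polynomials fail below this line, up to logarithmic factors, and that counts of specially designed subgraphs succeed above it \cite{CGV1,CGV2}.

Much less is known about local dynamics. The positive results of Refs.\ \cite{JS,LMRRW} treat two communities above the KS threshold. Other work points to a gap between such dynamics and the best algorithms. The Metropolis process misses planted cliques of almost linear size \cite{CMZ}, simulated annealing is predicted to fall short of belief propagation \cite{ART}, and modularity has traps in the block model \cite{OGP}. In tensor PCA, the algorithmic threshold was recently reached by combining annealing with averaging \cite{DS}. We know of no earlier proof that a heat bath recovers communities below the KS threshold.

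We prove that it does, at constant temperature and with no post-processing. When $\ell\to\infty$, $\ell=N^{o(1)}$ and $\pout=N^{-a}$ with $a\le1/2$, it reaches the exponent in Eq.\ (\ref{eq:threshold}). The model needs $q\ge N^{1+\eta}$ states and a weak penalty for missing edges. The easy phase then contains the window
\begin{equation}
 \frac{\log N}{\log(1/\pout)}<T\log q<\frac{\log \ell}{\log(1/\pin)},
 \label{eq:window}
\end{equation}
apart from integer values of $T\log q$, which we do not treat.

The mechanism is nucleation \cite{OV}. A node that joins a cluster gives up entropy worth $T\log q$ edges. The left side of Eq.\ (\ref{eq:window}) is the number of edges per node that the noise can supply to a small growing droplet, and the right side is the number that a community can supply. Inside the window, droplets can grow in communities but not in the noise. The main difficulty is that two droplets in one community could divide it between them. We exclude this by enclosing all clusters in \emph{independent} reversible processes. To show that a lone droplet grows, we use the local stationarity method of Liu \emph{et al.}\ \cite{LMRRW}.

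Sections \ref{sec:potts} and \ref{sec:graphs} define the dynamics and the graphs, and Sec.\ \ref{sec:results} states the theorems. Sections \ref{sec:growth}--\ref{sec:capture} establish the easy phase, and Sec.\ \ref{sec:hard} treats the hard phase. Two random-graph lemmas are proved in the appendices.

\section{Potts Hamiltonian and heat bath}
\label{sec:potts}

We use the absolute Potts model of Refs.\ \cite{RN,HRN},
\begin{equation}
 H=-\sum_{i<j}\left[A_{ij}-\gamma(1-A_{ij})\right]\delta(\sigma_i,\sigma_j),
 \qquad \sigma_i\in\{1,\dots,q\},
\end{equation}
with adjacency matrix $A$ and $\gamma\ge0$. Each node has a Poisson clock of rate one, so time is measured in sweeps. When its clock rings, the node redraws its spin from the conditional Gibbs distribution at $\beta=1/T$. Except in Theorem \ref{thm:hard}, all spins are initially different.

A \emph{cluster} is the set of all nodes carrying a given occupied spin value. The partition $x$ into clusters is itself a Markov chain. When $v$ is updated, delete it and let $k$ clusters remain. Then $v$ chooses among its options with the weights
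\begin{equation}
 e^{\beta[(1+\gamma)e(v,D)-\gamma|D|]}\quad\text{(join cluster $D$)},
 \qquad q-k\quad\text{(be alone)},
 \label{eq:update}
\end{equation}
where $e(v,D)$ counts the edges from $v$ to $D$. This is the heat bath for
\begin{equation}
 \pi(x)\propto q(q-1)\cdots(q-k(x)+1)\,e^{-\beta H(x)},
\end{equation}
where $k(x)$ is the number of clusters.

Here $q$ counts the available spin values and exceeds $N$. The number of communities is not an input. The solver of Ref.\ \cite{HRN} differs from this chain: it offers only the neighboring clusters and one empty cluster, and it also merges clusters.

Throughout we write
\begin{equation}
 \rho=T\log q,\qquad r=\lfloor\rho\rfloor,\qquad
 B=\sum_{j=1}^{r}(\rho-j),\qquad F(x)=H(x)-\rho k(x).
\end{equation}
Thus $q=e^{\beta\rho}$, and $B$ is the increase in $F$ when $r+1$ singletons assemble into a clique. If $q\ge2N$, a single move from $x$ to $x'$ satisfies
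\begin{equation}
 \tfrac12\le \frac{\pi(x')}{\pi(x)}\,e^{\beta[F(x')-F(x)]}\le2.
 \label{eq:ratio}
\end{equation}

\section{Embedded graphs and noise}
\label{sec:graphs}

The $N$ nodes are divided into planted \emph{communities} whose sizes lie between $\ell$ and $L$. Any size distribution in this range is allowed, including the power law of Ref.\ \cite{HRN}. Edges are independent, with probability $\pin$ inside a community and $\pout$ between communities. We call the latter edges \emph{noise}, and $y(X)$ denotes the number of noise edges within a node set $X$. We identify a set of communities with its union when counting edges. A community is \emph{recovered} at a given time if it is exactly one of the clusters.

\section{The easy and hard phases}
\label{sec:results}

\subsection{Recovery inside the window}

\begin{theorem}
\label{thm:easy}
Fix $a,b,\eta>0$ and a non-integer $\rho$ with
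\begin{equation}
 \max(2,1/a)<\rho<1/b.
\end{equation}
There are $\gamma_0,\eps_0>0$, and for each $\eps\in(0,\eps_0]$ there is a constant $\kappa$, with the following property. Suppose that $T=\rho/\log q$ and
\begin{equation}
 \pin\ge\ell^{-b},\qquad L^2\pout\le N^{-a},\qquad
 q\ge\max(N^{1+\eta},L^\kappa),\qquad 0\le\gamma\le\gamma_0\pin.
\end{equation}
Then as $\ell\to\infty$, uniformly in the remaining parameters:

(i) The expected fraction of nodes whose community is recovered at time $\tau=q^{(B+\eps)/\rho}$ tends to $1$.

(ii) The expected fraction of nodes whose community shares more than $r$ nodes with some cluster before time $q^{(B-\eps)/\rho}$ tends to $0$.
\end{theorem}

The convergence is uniform in $N$. The theorem therefore covers a number of communities proportional to $N$, with an error fraction that is small when their fixed size is large. The proof also allows an adversary to add edges inside communities and delete noise edges before the run, because the graph properties in Sec.\ \ref{sec:growth} survive these changes.

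\begin{corollary}
Fix $0<b<a\le1/2$. Let all communities have size $\ell\to\infty$ with $\ell=N^{o(1)}$, and let $\pin=\ell^{-b}$ and $\pout=N^{-a}$. There are $q\le N^2$, a temperature $T$, a time $\tau\le N^{1/(2a)}$ and a constant $\gamma_0>0$ such that, for $0\le\gamma\le\gamma_0\pin$, a fraction $1-o(1)$ of the communities is recovered at time $\tau$ with probability $1-o(1)$.
\end{corollary}

\begin{proof}
Take a non-integer $\rho$ slightly above $1/a$ and $q=\lceil N^{1+\eta}\rceil$. Apply Theorem \ref{thm:easy} with a slightly smaller $a$, which absorbs the factor $L^2$. Since $B=r(2\rho-1-r)/2\le(2\rho-1)^2/8$, we have $B/\rho\le\rho/2-7/16$. Hence $\tau\le N^{1/(2a)}$ when $\eta$, $\eps$ and $\rho-1/a$ are small.
\end{proof}

In this setting Eq.\ (\ref{eq:threshold}) reads $b=a$. The exponent of the running time stays bounded as $b$ approaches $a$. For polynomial sizes $\ell=L=N^\mu$ and $\pout=N^{-a}$ with $a\le1/2$, Theorem \ref{thm:easy} gives polynomial-time recovery when $b<a-2\mu$. In both cases the KS ratio, whose critical value is one, is at most of order
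\begin{equation}
 \frac{(\ell\pin)^2}{N\pout}\le\ell^2N^{a-1},
\end{equation}
and this vanishes as a power of $N$.

\subsection{Metastability above the window}

For an integer $s$, let $\Omega_s$ be the set of partitions in which every cluster meets fewer than $s$ communities and has fewer than $s$ nodes in each. We regard $\Omega_s$ as the disordered phase.

\begin{theorem}
\label{thm:hard}
Fix $a,\eta>0$, $0<b<1$ and $\rho>\max(1/a,1/b)$. There are $c\in(0,1/2)$ and $\kappa$ with the following property. Let all communities have size $\ell$, where $N\to\infty$ and $\log\ell/\log\log N\to\infty$. Suppose that $T=\rho/\log q$ and
\[
 \pin=\ell^{-b},\qquad \ell^2\pout\le N^{-a},\qquad
 q\ge\max(N^{1+\eta},\ell^\kappa),\qquad 0\le\gamma\le\pin/2.
\]
Put $s=\lceil\ell^c\rceil$. With probability $1-o(1)$ over the graph:

(i) $\pi(\Omega_s)$ is a vanishing fraction of the Gibbs weight of the planted partition.

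(ii) The heat bath started from $\pi(\cdot\mid\Omega_s)$ stays in $\Omega_s$ until time $e^s$ with probability $1-o(1)$.
\end{theorem}

The time $e^s$ exceeds every power of $N$. Note that the two theorems use different initial states.

\section{Growth of a single droplet}
\label{sec:growth}

Sections \ref{sec:growth}--\ref{sec:capture} prove Theorem \ref{thm:easy}. Its hypotheses give $r\ge2$, $B>1$ and $b<1/2$. We take $\ell$ to be large, so that $N$ and $\beta$ are large and $q\ge2N$.

\subsection{Typical communities}

For a community $C$, define
\begin{equation}
 Z_m(C)=q^{-m}\sum_{W}e^{\beta y(C\cup W)},
\end{equation}
where $W$ runs over sets of $m$ other communities. In particular $Z_0(C)=1$. Similarly, let $Z_m=q^{-m}\sum_W e^{\beta y(W)}$, summed over all sets of $m$ communities.

\begin{lemma}
\label{lem:noise}
Fix $a',\eta>0$ and $\rho>1/a'$. There is $\delta>0$ with the following property. Suppose that $q=e^{\beta\rho}\ge N^{1+\eta}$ and $(M+1)^2L^2\pout\le N^{-a'}$, where $M$ may depend on $N$. For any given $C$, with probability $1-o(1)$,
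\[
 Z_m(C)\le e^{-\beta\delta m}\quad\text{for all }m\le M.
\]
The same statement holds for $Z_m$.
\end{lemma}

The proof is in Appendix \ref{app:noise}. Fix $a'\in(1/\rho,a)$, take the corresponding $\delta$, and set
\begin{equation}
 \eps_0=\frac{\min(\delta,1,B-1)}{10},\qquad
 M=\left\lceil\frac{6\rho+B+1}{8\eps}\right\rceil.
\end{equation}
Call $C$ \emph{shielded} if $Z_m(C)\le e^{-10\beta\eps m}$ for all $m\le M$. By Lemma \ref{lem:noise}, each community is shielded with probability $1-o(1)$.

Next fix $\rho_1$ with $\rho<\rho_1<\min(1/b,r+1)$, and put
\begin{equation}
 d_i=\lfloor i\rho_1\rfloor-\lfloor(i-1)\rho_1\rfloor,\quad
 h=\left\lceil\frac4{\rho_1-\rho}\right\rceil,\quad
 \omega=4(\rho+1),\quad
 \gamma_0=\frac{\rho_1-\rho}{2(\omega+h)}<\frac14.
\end{equation}
Each $d_i$ equals $r$ or $r+1$. Evenly spaced sequences of this kind also underlie the subgraphs counted in Refs.\ \cite{BCCFV,CGV2}. Call $C$ \emph{fertile} if it has three properties:
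\begin{itemize}
\item[(G1)] $C$ contains a clique on $r+3$ nodes.
\item[(G2)] Every $S\subset C$ has at least $\pin|S||C\setminus S|/2$ edges to $C\setminus S$.
\item[(G3)] For every $S\subset C$ with $r\le|S|\le\omega/\pin$, there are distinct $v_1,\dots,v_h\in C\setminus S$ such that each $v_i$ has at least $d_i$ neighbors in $S\cup\{v_1,\dots,v_{i-1}\}$.
\end{itemize}

\begin{lemma}
\label{lem:fertile}
Each community is fertile with probability $1-o(1)$.
\end{lemma}

The proof is in Appendix \ref{app:fertile}.

Below, $X\lesssim Y$ means $X\le(\beta L)^{c}Y$ for a constant $c$ that does not depend on $\kappa$. Only finitely many such constants occur, and $L\le e^{\beta\rho/\kappa}$. We choose $\kappa$ last, so large that \emph{every factor hidden by $\lesssim$ is at most $e^{\beta\eps/4}$}. Recall that $\tau=e^{\beta(B+\eps)}$.

\subsection{Paths of low barrier}

A \emph{local move} in $C$ is a move of one node whose old and new clusters are both subsets of $C$. The reverse of a local move is local, and at most $L^2$ local moves are available from any partition. Let $h'=r+2+h\lceil B\rceil$. Call $x$ \emph{$\Delta$-unstable} in $C$ if some path of at most $h'$ local moves from $x$ keeps $F\le F(x)+\Delta$ and ends with $F\le F(x)-1$.

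\begin{lemma}
\label{lem:paths}
Let $C$ be fertile.

(a) If $C$ is a union of singleton clusters and one cluster $S$ with $2\le|S|<|C|$, then the partition is $1$-unstable.

(b) If every node of $C$ is a singleton cluster, then the partition is $B$-unstable.
\end{lemma}

\begin{proof}
(a) Write $s=|S|$. If $s<r$, removing a node changes $F$ by at most $s-1-\rho<-1$.

If $s>\omega/\pin$, then (G2) gives a node of $C\setminus S$ with at least $\pin s/2$ neighbors in $S$. Adding it changes $F$ by at most $\rho-\pin s/2+\gamma s\le\rho-\omega/4=-1$.

Otherwise, add the nodes of (G3) in order. Since $\gamma(s+h)\le(\rho_1-\rho)/2$, the change in $F$ after $i$ steps is at most
\[
 i\rho-\lfloor i\rho_1\rfloor+i\gamma(s+h)\le1-i(\rho_1-\rho)/2.
\]
This never exceeds $1$, and it is at most $-1$ for $i=h$.

(b) Assemble the clique of (G1) one node at a time. The increments of $F$ are $\rho-1,\rho-2,\dots,\rho-(r+2)$. Their partial sums peak at $B$ and end below $B-1$. Now apply the growth steps from (a) a total of $\lceil B\rceil$ times.
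\end{proof}

Starting a droplet thus costs $B>1$, while continuing its growth costs at most $1$. The rest of the proof converts this difference into a separation of time scales.

\section{Non-interacting envelopes}
\label{sec:envelopes}

From now on the graph is fixed.

\subsection{Definition and coupling}

An \emph{envelope} is an auxiliary process with state $(P,U)$. Here $P$ is a set of communities, and $U$ is a set of nodes outside them with at most $r$ nodes in any one community. The envelope occupies the node set $X$ formed by $U$ and the communities of $P$. With $z=2/q$, define
\begin{equation}
 w(P,U)=z^{|P|+|U|-1}\exp\Big\{\beta\Big[y(X)+\sum_{C'}\binom{|U\cap C'|}{2}\Big]\Big\},
\end{equation}
where $C'$ runs over all communities. This weight treats every community as a clique. We use the same formula for sets $U$ that violate the size restriction.

Initially there are no envelopes. When the clock of $v$ rings, three steps occur:
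\begin{enumerate}
\item For each $u\ne v$, a new envelope is created in the state $(\emptyset,\{u\})$.
\item Each envelope whose set $P$ does not contain the community of $v$ independently redraws whether $v\in U$. The odds are $w(P,U\cup\{v\})/w(P,U\setminus\{v\})$.
\item If $U$ now has $r+1$ nodes in one community, the envelope \emph{ignites} that community: the community is added to $P$ and its nodes are removed from $U$. Envelopes with $P=\emptyset$ and $|U|\le1$ are discarded.
\end{enumerate}
Envelopes may overlap. Given the clocks, they are independent of one another.

\begin{lemma}
\label{lem:coupling}
The heat bath and the envelopes can be coupled so that every cluster with at least two nodes is assigned its own envelope, which contains it. An envelope that has no cluster at the end of an update never receives one later.
\end{lemma}

\begin{proof}
At a ring of $v$, delete $v$ from its cluster. A remaining cluster $D$ keeps its envelope if $|D|\ge2$. If $D=\{u\}$, it takes the envelope just created at $u$.

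Let $o_D\in(0,\infty]$ be the odds that this envelope contains $v$ after step 2. Then $o_D\ge ze^{\beta e(v,D)}$. The weight of $D$ in Eq.\ (\ref{eq:update}) is therefore at most $o_Dq/2$, while the weight of being alone is at least $q/2$. For any set $J$ of remaining clusters,
\[
 \Pr(v\text{ joins a member of }J)\le1-\Big(1+\sum_{D\in J}o_D\Big)^{-1}
 \le1-\prod_{D\in J}(1+o_D)^{-1}.
\]
The right side is the probability that the envelope of some $D\in J$ contains $v$.

Declare a cluster permitted if its envelope contains $v$, and always permit $v$ to be alone. The weighted form of Hall's theorem \cite{Strassen} states that a random option can be coupled to lie in a random permitted set if $\Pr(\text{option}\in J)\le\Pr(J\text{ contains a permitted option})$ for every $J$. We have verified this condition. Use the resulting coupling at each ring, conditionally on the past, and afterwards drop the assignments of singletons.
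\end{proof}

\subsection{Occupation numbers}

Fix a shielded community $C$. An envelope \emph{overflows} when it first meets $M$ communities other than $C$. We count it at that instant and ignore it afterwards.

Condition on the clocks, and assume that every community has at most $2L\tau$ rings by time $\tau$. Since $\tau\ge N^{1/\rho}$, this assumption fails with probability at most $Ne^{-L\tau/3}\le N^{-3}$. Put
\begin{equation}
 \Lambda=(M+1)(2L)^{r+2}\,\tau e^{-\beta B}\lesssim e^{\beta\eps}.
\end{equation}

\begin{lemma}
\label{lem:occupation}
At any time up to $\tau$, including between steps 2 and 3 of an update, the expected number of envelopes in state $(P,U)$ is at most $\Lambda^{|P|}w(P,U)$.
\end{lemma}

\begin{proof}
Fix $P$ and regard the expected counts as a measure on sets $U$. Step 2 is a heat-bath update for $w(P,\cdot)$, so it preserves any upper bound of the form $c\,w(P,\cdot)$. Removing envelopes also preserves such a bound.

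For $P=\emptyset$, step 1 places mass $1=w$ on singletons, which carried no mass beforehand. Hence $c=1$ suffices.

For $P\ne\emptyset$ we use induction on $|P|$. Mass enters $(P,U)$ only at a ring in some $C'\in P$. It comes from states $(P\setminus\{C'\},U\cup R)$ with $R\subset C'$ and $|R|=r+1$. Ignition cannot decrease $y(X)$, so
\[
 w(P\setminus\{C'\},U\cup R)\le z^re^{\beta r(r+1)/2}\,w(P,U)=2^re^{-\beta B}w(P,U).
\]
Each such ring raises $c$ by at most $2^rL^{r+1}e^{-\beta B}\Lambda^{|P|-1}$. There are at most $2L\tau(M+1)$ of these rings, so $c\le\Lambda^{|P|}$.
\end{proof}

This bound nearly factorizes over communities. Give a community the factor $g=1$ if the envelope misses it, and $g=z\Lambda$ if the envelope has ignited it. If it holds $j$ nodes of $U$, give it the factor $g=z^je^{\beta j(j-1)/2}$. In the last case $g/z$ equals $1$ for $j=1$, is at most $2^re^{-\beta}$ for $2\le j\le r$, and equals $2^re^{-\beta B}$ for $j=r+1$. Then
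\[
 \Lambda^{|P|}w(P,U)=z^{-1}e^{\beta y(X)}\prod g.
\]
For one community, the sum of $g$ over the ignited case and all subsets of $1$ to $r$ nodes is $\lesssim ze^{\beta\eps}$, hence at most $e^{2\beta\eps}/q$.

Now prescribe the intersection $\xi$ of the envelope with $C$, and sum over the other communities. Except when one of those is awaiting ignition, the expected number of envelopes that have this intersection and meet exactly $m\le M$ other communities is at most
\begin{equation}
 z^{-1}g(\xi)\,e^{2\beta\eps m}Z_m(C)\le z^{-1}g(\xi)\,e^{-8\beta\eps m}.
 \label{eq:master}
\end{equation}

\subsection{Three consequences}

\emph{Overflow is rare.} Sum Eq.\ (\ref{eq:master}) with $m=M$ over $\xi$ and over the at most $2NL\tau$ rings. The result is at most $2q^3\tau e^{-8\beta\eps M}\le2N^{-3}$. Including the exceptional clocks,
\begin{equation}
 \Pr(\text{some envelope overflows by time }\tau)\le N^{-2}.
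 \label{eq:overflow}
\end{equation}

\emph{Disturbances are rare.} Call a time \emph{disturbed} if some envelope meets $C$ and is not in the state $(\{C\},\emptyset)$. In Eq.\ (\ref{eq:master}), the terms with $\xi\ne\emptyset$ and $m\ge1$ total at most $e^{-6\beta\eps}$. For $m=0$, a disturbing envelope consists of $2$ to $r$ nodes of $C$, and these terms total $\lesssim e^{-\beta}$. Thus for each $t\le\tau$,
\begin{equation}
 \Pr(t\text{ is disturbed}\mid\text{clocks})\le2e^{-6\beta\eps}.
 \label{eq:disturbed}
\end{equation}

\emph{Ignitions are far apart.} Apply Eq.\ (\ref{eq:master}) with $|\xi|=r+1$. At each ring in $C$, the expected number of envelopes that ignite $C$ is $\lesssim e^{-\beta B}$. The expected number of such ignitions before time $e^{\beta(B-\eps)}$ is therefore $\lesssim e^{-\beta\eps}$. A cluster can have more than $r$ nodes in $C$ only if its envelope has ignited $C$. Together with Eq.\ (\ref{eq:overflow}) and Lemma \ref{lem:noise}, this proves Theorem \ref{thm:easy}(ii).

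Set $\tau_0=e^{\beta(B-3\eps)}$. The expected number of ordered pairs of rings in $C$, possibly equal, that occur by time $\tau$ and lie within $\tau_0$ of each other is at most $L\tau(1+2L\tau_0)$. Each envelope ignites $C$ at most once, and different envelopes are independent given the clocks. Outside the exceptional clocks we obtain
\begin{equation}
 \Pr(\text{two ignitions of $C$ lie within $\tau_0$ of each other})
 \lesssim\tau\tau_0e^{-2\beta B}=e^{-2\beta\eps}.
 \label{eq:apart}
\end{equation}

\section{Free energy dissipation}
\label{sec:dissipation}

We next show that the heat bath spends little time in unstable partitions. The idea comes from Ref.\ \cite{LMRRW}: only a limited amount of free energy can be dissipated, so detailed balance must hold approximately at most times.

Let $\nu_t$ be the law of the partition at time $t$, and let $K_v$ be the update kernel at $v$. Define
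\[
 \KL(\nu\|\nu')=\sum_x\nu(x)\log\frac{\nu(x)}{\nu'(x)},\qquad
 I_v(\nu)=\sum_x\Big(\sqrt{\nu(x)}-\sqrt{\nu K_v(x)}\Big)^2.
\]

\subsection{The total dissipation}

We have $\dot\nu_t=\sum_v(\nu_tK_v-\nu_t)$, and the ratio $\nu K_v/\pi$ does not change when $v$ alone moves. It follows that for $t>0$,
\[
 -\frac{d}{dt}\KL(\nu_t\|\pi)
 =\sum_v\big[\KL(\nu_t\|\nu_tK_v)+\KL(\nu_tK_v\|\nu_t)\big]\ge\sum_vI_v(\nu_t).
\]
The last step uses the fact that relative entropy dominates the squared Hellinger distance.

Let $x_0$ be the partition into singletons. The total decrease of $\KL(\nu_t\|\pi)$ by time $\tau$ equals the Shannon entropy of $\nu_\tau$ plus $\mathrm E\log[\pi(x_\tau)/\pi(x_0)]$. The first term is at most $N\log N$. The second is at most $\beta$ times the expected number of edges inside clusters.

Suppose that at least one community is shielded. By Eq.\ (\ref{eq:overflow}), all clusters then have at most $ML$ nodes, except with probability $N^{-2}$. Hence
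\begin{equation}
 \sum_v\int_0^\tau I_v(\nu_t)\,dt\le N\log N+\beta(NML+1)\lesssim N.
\end{equation}
Call $C$ \emph{calm} if $\sum_{v\in C}\int_0^\tau I_v(\nu_t)\,dt\le e^{\beta\eps/2}$. The number of nodes in communities that are not calm is $\lesssim Ne^{-\beta\eps/2}$, which is $o(N)$.

\subsection{Time spent in unstable partitions}

\begin{lemma}
\label{lem:stationary}
For every law $\nu$, community $C$ and $\Delta\ge0$,
\[
 \nu(x\text{ is $\Delta$-unstable in }C)\lesssim e^{-\beta}+e^{\beta\Delta}\sum_{v\in C}I_v(\nu).
\]
\end{lemma}

\begin{proof}
Put $f=\sqrt{\nu/\pi}$ and $f_v=\sqrt{\nu K_v/\pi}$, so that $I_v(\nu)=\sum_x\pi(x)(f-f_v)^2(x)$. For each unstable $x$, choose a path $x=x^0,\dots,x^k$ as in the definition, with no repeated partition. Let $v_i$ be the node moved at step $i$. Since $f_{v_i}(x^{i-1})=f_{v_i}(x^i)$, the Cauchy--Schwarz inequality gives
\[
 \frac{f(x)^2}{2h'+1}\le f(x^k)^2+\sum_{i=1}^k\big[(f-f_{v_i})^2(x^{i-1})+(f-f_{v_i})^2(x^i)\big].
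\]
By Eq.\ (\ref{eq:ratio}), $\pi(x)\le2^{h'}e^{\beta\Delta}\pi(x^i)$ for every $i$, and $\pi(x)\le2^{h'}e^{-\beta}\pi(x^k)$. Multiply the inequality by $\pi(x)$ and sum over $x$. Each partition lies on at most $(L^2+1)^{h'}$ of the chosen paths, which proves the claim.
\end{proof}

For calm $C$, integration gives
\begin{equation}
 \mathrm E\big[\text{time in $[0,\tau]$ at which $x_t$ is $\Delta$-unstable}\big]
 \lesssim\tau e^{-\beta}+e^{\beta(\Delta+\eps/2)}.
 \label{eq:unstable}
\end{equation}
Recall that $10\eps\le\min(1,B-1)$. This expected time is therefore $o(\tau_0)$ for $\Delta=1$ and $o(\tau)$ for $\Delta=B$.

\section{Recovery of a community}
\label{sec:capture}

In expectation, all but $o(N)$ nodes lie in communities that are shielded, fertile and calm. Fix such a community $C$. To prove Theorem \ref{thm:easy}(i), it remains to show that $C$ is recovered at time $\tau$ with probability $1-o(1)$.

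Call a time \emph{good} if it is undisturbed and the partition is not $1$-unstable in $C$. Note that $\tau e^{-6\beta\eps}=o(\tau_0)$. Equations (\ref{eq:overflow})--(\ref{eq:apart}) and (\ref{eq:unstable}), with Markov's inequality, show that the following all hold on $[0,\tau]$ with probability $1-o(1)$:
\begin{enumerate}
\item No envelope overflows, and the time $\tau$ is undisturbed.
\item Ignitions of $C$ are more than $\tau_0$ apart.
\item The times that are not good have total length less than $\tau_0$.
\item The partition is $B$-unstable in $C$ for a total time less than $\tau/2$.
\end{enumerate}

\subsection{The community becomes a cluster}

Assume these four events, and suppose that $C$ is never a cluster during $[0,\tau]$. Let $t_1<t_2<\cdots$ be the ignition times of $C$. Call an envelope \emph{active} if it has ignited $C$ and still has a cluster.

At a good time, every envelope that meets $C$ is in the state $(\{C\},\emptyset)$. So $C$ is a union of singleton clusters and the clusters of the active envelopes. If exactly one envelope were active, Lemma \ref{lem:paths}(a) would make the partition $1$-unstable. The number of active envelopes at a good time is therefore never one.

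Before $t_2$, at most one envelope is active. Suppose inductively that at most one is active during $[t_i,t_{i+1})$. By events 2 and 3 this interval contains a good time, and no envelope is active at that time. By Lemma \ref{lem:coupling}, the first $i$ envelopes to ignite $C$ are never active again. Hence at most one envelope is active in the next interval as well.

It follows that at every good time no envelope is active and $C$ consists of singletons. By Lemma \ref{lem:paths}(b), the partition is then $B$-unstable. Events 3 and 4 give $\tau<\tau_0+\tau/2$, which is false. Thus $C$ is a cluster at some time in $[0,\tau]$.

\subsection{The cluster persists}

Write $n=|C|$. Consider a ring at $v\in C$ at which no overflow has yet occurred and $C$ lies inside a cluster of at most $n+rM$ nodes. By (G2) with $S=\{v\}$, that cluster has weight at least
\[
 \exp\big\{\beta\big[\pin(n-1)/2-\gamma(n+rM)\big]\big\}\ge e^{\beta\ell^{1-b}/5}.
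\]
Any other cluster lies within a set $W$ of $m\le M$ other communities. Shielding gives $e^{\beta y(C\cup W)}\le q^m$, so this cluster has weight at most $q^M$. The probability that a node of $C$ leaves its cluster at any such ring before time $\tau$ is therefore at most
\[
 L\tau\,(q+Nq^M)\,e^{-\beta\ell^{1-b}/5}=e^{O(\beta)-\beta\ell^{1-b}/5}=o(1).
\]

An envelope that ignites both $C$ and another community disturbs all later times. On event 1 there is no such envelope, so every cluster containing $C$ does have at most $n+rM$ nodes. With probability $1-o(1)$, then, $C$ still lies in one cluster at time $\tau$. That time is undisturbed, so the envelope of this cluster is $(\{C\},\emptyset)$ and the cluster equals $C$. This completes the proof of Theorem \ref{thm:easy}.

\section{The barrier above the window}
\label{sec:hard}

We prove Theorem \ref{thm:hard} by a bottleneck argument of the kind used in Ref.\ \cite{Jerrum}. Choose $c>0$ so small that
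\[
 2c<1-b,\qquad (b-2c)\rho>1,\qquad (a-3c)\rho>1.
\]
Apply Lemma \ref{lem:noise} with $M=s$ and $a'=a-3c$. With probability $1-o(1)$, we have $Z_m\le e^{-\beta\delta m}$ for all $m\le s$.

Decrease $\delta$ if necessary so that $(b-2c)(\rho-\delta)>1$. The probability that some $s$ nodes of one community span at least $(\rho-\delta)s$ edges is at most $N\ell^s(\ell^{2c}\pin)^{(\rho-\delta)s}$. This tends to zero because $s\ge\log N$. Assume both of these graph properties.

Let $\partial\Omega_s$ be the set of partitions outside $\Omega_s$ that can be reached from it in one move. A partition $x\in\partial\Omega_s$ has exactly one offending cluster $D$. Let $W$ be the set of communities that $D$ meets, and let $m=|W|$. Either $m=s$, or $m<s$ and $D$ has exactly $s$ nodes in one community.

Split $D$ into its $m$ intersections with communities. In the second case, also break the part of size $s$ into singletons. The result is a partition $x'\in\Omega_s$. Each extra cluster multiplies the number of spin labelings by at least $q/2=1/z$, and the penalty $\gamma$ only favors splitting. In the first case,
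\[
 \pi(x)\le z^{m-1}e^{\beta y(W)}\pi(x').
\]
In the second case this bound has the additional factor $z^{s-1}e^{\beta(\rho-\delta)s}\le q2^se^{-\beta\delta s}$.

Given $x'$ and $W$, there are at most $\ell^m$ possible $x$ in the first case and at most $s\ell^{m+s}$ in the second. Therefore
\begin{equation}
 \frac{\pi(\partial\Omega_s)}{\pi(\Omega_s)}
 \le q(2\ell)^sZ_s+sq^2(2\ell)^{2s}e^{-\beta\delta s}\sum_{1\le m<s}Z_m
 \le e^{-\beta\delta s/2}
\end{equation}
when $\kappa$ and $\ell$ are large.

By reversibility, the stationary probability flux out of $\Omega_s$ is at most $N\pi(\partial\Omega_s)$. The law of the chain started from $\pi(\cdot\mid\Omega_s)$ is always bounded by $\pi/\pi(\Omega_s)$. The probability of an exit by time $e^s$ is thus at most $Ne^se^{-\beta\delta s/2}=o(1)$. This proves (ii).

For (i), every cluster of a partition in $\Omega_s$ has fewer than $s^2$ nodes, and there are $q^N$ spin configurations in all. The unnormalized weight of $\Omega_s$ is therefore at most $\exp[\beta N(\rho+s^2/2)]$. With probability $1-o(1)$, the communities contain at least $3\pin N(\ell-1)/8$ edges. Since $\gamma\le\pin/2$, the planted partition then has weight at least $\exp[\beta N\pin(\ell-1)/8]$. Finally $s^2=o(\ell\pin)$ because $2c<1-b$. This proves (i).

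\section{Conclusions}

With $q\ge N^{1+\eta}$ states and a weak penalty for missing edges, a constant-temperature Potts heat bath recovers almost all of a network's many small communities far below the KS threshold. For growing sizes $\ell=N^{o(1)}$ and noise $N^{-a}$ with $a\le1/2$, it attains the exponent that is conjectured to be optimal for efficient algorithms. The window depends on $q$ and $T$ only through $T\log q$, which gives a precise form to the correspondence proposed in Ref.\ \cite{HRN}.

The equilibrium estimate of Ref.\ \cite{HRN} places $T_\times\log q$ at the order of the internal degree of a node. Theorem \ref{thm:hard} exhibits a superpolynomial barrier already at constant values of $T\log q$. For large communities there is thus a range of temperatures where the planted structure is thermodynamically favored but the equilibrated disordered phase does not nucleate it in polynomial time.

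Several questions are left open. We have not proved failure below the window, which would establish the ``order by disorder'' effect reported in Ref.\ \cite{HRN}. We have not proved Theorem \ref{thm:hard} from the singleton start. Our results also do not reach Eq.\ (\ref{eq:threshold}) for $a>1/2$, where we lose the gap between the barriers for nucleation and growth, or for communities of polynomial size, where the factor $L^2$ in the noise condition matters.

\appendix

\section{Proof of Lemma \ref{lem:noise}}
\label{app:noise}

Choose $\lambda$ with $1/a'<\lambda<\rho$, and set
\[
 2\delta=\min\Big(\frac{\rho\eta}{1+\eta},\ \rho-\lambda\Big).
\]
Let $|W|=m$ with $1\le m\le M$. The set $C\cup W$ contains at most $(M+1)^2L^2$ pairs of nodes, so $\Pr[y(C\cup W)\ge j]\le N^{-a'j}$. There are at most $N^m$ sets $W$. The probability that one of them has $y>\lambda m$ is therefore at most $N^{-(a'\lambda-1)m}$.

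The terms of $Z_m(C)$ with $y\le\lambda m$ have total expectation at most
\[
 \sum_{0\le j\le\lambda m}(N/q)^m\big(e^\beta N^{-a'}\big)^j.
\]
The summand is monotone in the real variable $j$. At $j=0$ it is at most $q^{-m\eta/(1+\eta)}$, and at $j=\lambda m$ it is at most $e^{-\beta(\rho-\lambda)m}$. The sum is thus at most $(\lambda m+1)e^{-2\beta\delta m}$. By Markov's inequality, the total failure probability is at most
\[
 \sum_{m\ge1}\Big[N^{-(a'\lambda-1)m}+(\lambda m+1)e^{-\beta\delta m}\Big]=o(1).
\]
Omitting $C$ gives the statement for $Z_m$.

\section{Proof of Lemma \ref{lem:fertile}}
\label{app:fertile}

Let $n=|C|$ and $p=n^{-b}\le\pin$. We use the Chernoff bound that a binomial variable with mean $\bar m$ falls below $\bar m/2$ with probability at most $e^{-\bar m/8}$.

\emph{Property (G1).} A random graph on $n$ nodes contains a clique of fixed size $j$ with probability $1-o(1)$ if its density is much larger than $n^{-2/(j-1)}$ \cite{JLR}. This applies with $j=r+3$, because $b<1/r\le2/(r+2)$.

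\emph{Property (G2).} If the smaller side of a cut has $j$ nodes, the cut fails with probability at most $e^{-\pin nj/16}$. There are at most $n^j$ such cuts, and $\pin n\ge\sqrt n$. The sum over $j\ge1$ tends to zero.

\emph{Property (G3).} By monotonicity, it suffices to work at density $p$ and to treat all $S$ of size $r\le s\le\omega/p$. Fix such an $S$, and split $C\setminus S$ into blocks $V_1,\dots,V_h$ of at least $n/(3h)$ nodes each.

Let $Y_1$ consist of the nodes of $V_1$ with at least $d_1=r$ neighbors in $S$. For $i\ge2$, let $Y_i$ consist of the nodes of $V_i$ that have a neighbor in $Y_{i-1}$ and at least $d_i-1$ neighbors in $S$. If $Y_h$ is nonempty, tracing neighbors backward produces $v_h,\dots,v_1$.

Let $\phi_i$ be the fractional part of $i\rho_1$, so that $d_i-\phi_{i-1}=\rho_1-\phi_i$. We show successively that $|Y_i|\ge p^{-\phi_i}$. For $1\le j\le r$, a given node has at least $j$ neighbors in $S$ with probability at least
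\[
 \binom sj p^j(1-p)^s\ge\frac{e^{-2\omega}}{r}\,sp^j.
\]
If $|Y_{i-1}|\ge p^{-\phi_{i-1}}$, the node independently has a neighbor in $Y_{i-1}$ with probability at least $p^{1-\phi_{i-1}}/2$. The edges that determine $Y_i$ are not used for earlier layers. Conditionally on those layers, $|Y_i|$ is therefore binomial with mean at least
\[
 c\,ns\,p^{d_i-\phi_{i-1}}=c\,s\,n^{1-b\rho_1}p^{-\phi_i}
\]
for a constant $c>0$. The same bound holds for $i=1$, where $\phi_0=0$.

Since $b\rho_1<1$, each step fails with probability at most $\exp(-c\,s\,n^{1-b\rho_1}/8)$. Summing over the $h$ steps, the at most $n^s$ sets $S$, and all $s$ gives $o(1)$.

\end{document}
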